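# Robust Online Classification against Hidden Quadratic-Cost Manipulation: A Stackelberg Regret Bound That Improves with the Number of Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—When data generators of every class may manipulate their features, the cost of a linear classifier is non-convex, and the presented features do not reveal what another model would have cost. We study this problem with $M$ features, $K$ classes, bounded data fixed in advance, and quadratic manipulation costs of a common known shape. Each generator has its own hidden preference and cost weight, and best responds to a model at most $\xi$ rounds old. Labels arrive with total delay at most $D$. For every convex Lipschitz loss, we give an efficient algorithm with expected Stackelberg regret $O(\sqrt{(\xi+1)T+D}+KT/\sqrt M)$ over $T$ rounds. The last term shrinks as features are added, and it is nearly optimal. For the unregularized binary hinge loss, every algorithm using the same bounded linear models has worst-case regret $\Omega(T/(\sqrt M\ln T))$ when $T\le e^{M/40}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a term $T/(\sqrt M\log^2M)$ is unavoidable in polynomial time even when nothing is hidden. The term vanishes if $2K$ manipulable features are zero on unmanipulated data. It also has the same order for finite classes of non-linear classifiers under a Lipschitz condition, with $T^{2/3}$ in place of $\sqrt T$.**

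## I. Introduction

We study an online classifier whose inputs come from parties with a stake in its output. In each round the classifier commits to a model, and a data generator may alter its features, at a cost, to obtain scores that it prefers. The classifier sees only the altered features, and it learns the true label later. Its goal is to do as well as the best fixed model would have done had the generators responded to that model. The shortfall is called the *Stackelberg regret*.

Li, Liang, and Tizghadam [1] formulated a multi-class problem of this kind for network flow classification, where flows disguise themselves to gain priority. For generators that observe the model late, they bound the regret with the presented features held fixed, which ignores how the generators would react to the comparator. For generators that observe the current model, they account for the reaction. However, their classifier must then know the generators' cost function and learn which samples were malicious, and its resulting cost must be convex.

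Removing these assumptions raises three difficulties. First, the cost is not convex. We show in Sec. III-C that convexity fails for both losses used in [1], at the default parameters used there. Second, the classifier cannot tell which part of a feature vector is manipulation, so it cannot compute the gradient of its cost. Third, a sample may respond to an outdated model of unknown age.

We show that a large number of features helps with the first two difficulties, in a way that tolerates the third. A random direction is almost orthogonal to the unmanipulated data, yet a generator will move along it if the model rewards the move. We use one set of random directions as a *decoy*, which makes a convex relaxation almost exact. We use a second set as a *watermark*, from which the generator's hidden parameters can be estimated without bias. Our contributions are as follows.

- We propose the Decoy and Watermark Classifier (`DWC`). For any convex Lipschitz loss and any bounded sequence fixed in advance, its expected Stackelberg regret is $O(\sqrt{(\xi+1)T+D}+KT/\sqrt M)$ (Theorem 1). Its running time is linear in $M$. It needs the common shape of the manipulation cost and the bounds $\xi$ and $D$, but no generator's preference, cost weight, or honesty.
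- We prove that $T/\sqrt M$ is the right order up to logarithms for the unregularized binary hinge loss and bounded linear models. One lower bound is unconditional and holds for $T\le e^{M/40}$ (Theorem 2). The other assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and holds for polynomial-time classifiers that are told everything (Theorem 3).
- We obtain the same term $KT/\sqrt M$ for finite classes of non-linear classifiers whose costs are Lipschitz in the generator's parameters, a direction left open in [1] (Theorem 4). This algorithm enumerates the class and has a $T^{2/3}$ term.
- We give conditions under which the linear term vanishes, and under which `DWC` competes with a classifier that is not attacked at all (Corollaries 1 and 2).

**TABLE I: Bounds on Stackelberg Regret (No Delay, Fixed $K$)**

| Result | Classes that manipulate | Generators' parameters | Convex cost | Regret |
|---|---|---|---|---|
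| `ROLC-C` [1] | All | Known | Assumed | $O(\sqrt T)$ |
| Dong et al. [2] | Negative only | Hidden | Holds | $\tilde O(\mathrm{poly}(M)\sqrt T)$ |
| Theorem 1 | All | Hidden | Not needed | $O(\sqrt T+T/\sqrt M)$ |
| Theorem 2 (hinge, $T\le e^{M/40}$) | All | Hidden | Fails | $\Omega(\sqrt T+T/(\sqrt M\ln T))$ |

Sec. II reviews earlier work, and Sec. III states the model. We present and analyze `DWC` in Sec. IV and prove the lower bounds in Sec. V. Secs. VI and VII treat non-linear classifiers and flow classification, and Sec. VIII concludes.

## II. Related Work

### A. Strategic Classification

Stackelberg models of classification go back to [3], [4]. Besides [1], the closest work is that of Dong et al. [2], who bound Stackelberg regret from manipulated features alone. Their manipulation costs may have agent-specific shapes, which is more general than our setting. However, they consider two classes and let only the negative class manipulate, which makes the cost convex. Theorem 2 shows that, without this restriction, no bound of the form $\mathrm{poly}(M)\,T^{1-\omega}$ with $\omega>0$ is possible for the hinge loss.

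Chen et al. [5] showed that external and Stackelberg regret can be incompatible. Their algorithm, like that of [6] for performative prediction, avoids convexity by partitioning the model space, at a worst-case price exponential in the dimension. Sufficient conditions for convexity appear in [7], [8], and the offline least squares game is solvable by semidefinite programming [9]. Sundaram et al. [10] traced the NP-hardness of strategic linear classification to a norm equality constraint. The same constraint causes our non-convexity, and we determine its price up to logarithms.

Mistake and regret bounds for the zero-one loss are given in [11]–[14]. Among these, [12] treats hidden personalized manipulation, and [13] treats agents that see only past classifiers. Geary et al. [15] train non-linear strategic classifiers offline. We know of no published Stackelberg regret bound that improves with the dimension.

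### B. Delayed Feedback and Other Tools

Our handling of label delay is standard [16], [17]; see [18] for recent refinements. Holding the model fixed over blocks follows [19], and sampling one round per block in Sec. VI follows [20]. Estimation by random perturbation is familiar from bandit optimization [21]. Watermarks have been used to expose attacks on control systems [22], and decoys to attract attacks on neural networks [23]. The distribution in Theorem 2 adapts the hidden-direction constructions of [24], [25].

## III. System Model and Problem Formulation

We write $\|\cdot\|$ for the Euclidean norm of a vector and for the Frobenius norm of a matrix or a pair of matrices. The corresponding inner product is $\langle\cdot,\cdot\rangle$, and $(a)_+=\max(a,0)$.

### A. Online Classification Model

In round $t=1,\dots,T$, the classifier commits to a model
$$A_t\in\mathcal H=\{A\in\mathbb R^{M\times K}:\|A\|\le1\},\qquad K\ge2 .$$
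A sample with true features $x_t\in\mathbb R^M$ and label $y_t$ then presents features $\hat x_t$. The classifier's cost is $L(A_t^\top\hat x_t,y_t)+\gamma\|A_t\|^2$, where $\gamma\ge0$ and $L(\cdot,y)$ is convex and $Q$-Lipschitz on $\mathbb R^K$. Examples are the hinge loss $L(s,y)=\sum_{k\ne y}(1+s_k-s_y)_+$ and the cross-entropy loss.

### B. Feature Manipulation and Delays

Generator $t$ observes the model $A_{t-\xi_t}$, where $0\le\xi_t\le\min(\xi,t-1)$. If it is malicious, it presents the minimizer of $b_t^\top A_{t-\xi_t}^\top z+\gamma_{g,t}\|z-x_t\|^2$ over $z$. Here $b_t\in\mathbb R^K$ is its preference and $\gamma_{g,t}>0$ is its cost weight. As in [1], the relative costs of the features are common to all generators and have been normalized to one. Thus
$$\hat x_t=x_t-A_{t-\xi_t}\beta_t, \tag{1}$$
where $\beta_t=b_t/(2\gamma_{g,t})$ for a malicious generator and $\beta_t=0$ for a normal one.

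We assume $\|x_t\|\le1$ and $\|\beta_t\|\le1$. Other bounds on $x_t$, $\beta_t$, and $\mathcal H$ reduce to these by rescaling, which changes only $Q$ and $\gamma$. On this scale, $1/\sqrt M$ is the root-mean-square size of one feature of a unit vector.

The classifier sees $\hat x_t$ immediately, and it sees $y_t$ at the end of round $t+\tau_t$. It is never told $x_t$, $\beta_t$, or $\xi_t$. It knows $T$, $\xi$, and a bound $D\ge\sum_t\tau_t$. The sequence $(x_t,y_t,\beta_t,\xi_t,\tau_t)_{t\le T}$ is arbitrary but fixed in advance. Generators see the entire model to which they respond, including its random parts.

### C. Problem Formulation

If a fixed model $A$ were deployed throughout, its cost in round $t$ would be
$$f_t(A)=L(A^\top x_t-A^\top A\beta_t,\,y_t)+\gamma\|A\|^2 .$$
The expected Stackelberg regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big[L(A_t^\top\hat x_t,y_t)+\gamma\|A_t\|^2\big]-\min_{A\in\mathcal H}\sum_{t=1}^Tf_t(A).$$

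The function $f_t$ need not be convex. Take a unit vector $a\perp x_t$ and a class $k\ne y_t$. The model $r\,ae_k^\top$ produces the score vector $-r^2\beta_{t,k}e_k$. Near $r=0$, the coefficient of $r^2$ in $f_t$ is therefore $\gamma-\beta_{t,k}$ for the hinge loss and $\gamma-\beta_{t,k}/K$ for the cross-entropy loss. The default parameters of [1] are, before rescaling, $K=4$, $\gamma=0.1$, and $\beta_t=(1,2,4,8)/1.6$. Both coefficients are then negative for every malicious sample.

## IV. Robust Online Classification with Decoys and Watermarks

The algorithm takes as input a subspace $W\subseteq\mathbb R^M$ of dimension $m\ge2K$, and a number $\rho$ that bounds the norm of the projection of every $x_t$ onto $W$. Without further knowledge of the data, we take $W=\mathbb R^M$ and $\rho=1$.

### A. Algorithm Design

Define
$$\Lambda=Q+\gamma\sqrt K,\quad \ell=\xi+1,\quad N=\ell T+D,\quad \varepsilon=\frac{K\rho}{\sqrt m}+\frac1{\sqrt T},\quad \delta=\frac{\varepsilon}{\sqrt K},\quad \eta=\frac1{10\Lambda\sqrt N}.$$
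If $\varepsilon>1$, the algorithm deploys the zero model throughout. Otherwise it draws, once, a uniformly random matrix $[U\ V]$ with $2K$ orthonormal columns in $W$, where $U,V\in\mathbb R^{M\times K}$. Let $\Pi=I-UU^\top-VV^\top$.

*1) The decoy:* The cost $f_t$ is convex as a function of the pair $(A,A^\top A)$. We therefore work with pairs $\Theta=(B,G)\in\mathbb R^{M\times K}\times\mathbb R^{K\times K}$ in the set
$$\mathcal C=\{(B,G):\ \Pi B=B,\ \ G=G^\top\succeq B^\top B,\ \ \operatorname{tr}G\le1-\varepsilon^2\}.$$
This set is compact, and it is convex by the Schur complement criterion. Its members satisfy $\|B\|\le1$ and $\|G\|\le1$. We turn a pair into a model by placing the surplus $G-B^\top B$ along $U$:
$$P=B+UR,\qquad R=(G-B^\top B)^{1/2}. \tag{2}$$
Then $P^\top P=G$ exactly, while $P^\top x_t$ differs from $B^\top x_t$ only by the small vector $RU^\top x_t$.

*2) The watermark:* We deploy $P+\delta\sigma V$, where $\sigma$ is a random sign. This model lies in $\mathcal H$, because its squared norm is $\operatorname{tr}G+\varepsilon^2$. By (1), a generator responding to it moves by $-\delta\sigma V\beta_t$ along $V$. Correlating this move with $\sigma$ gives an estimate of $\beta_t$.

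*3) Blocks:* The model stays fixed over blocks of $\ell$ consecutive rounds. Every generator then responds to the model of the current block or of the previous one. We correlate with both signs, so we need not know which.

---
**Algorithm 1: `DWC`**

1. Draw $[U\ V]$ and independent uniform signs $\sigma_0,\sigma_1,\dots$
2. **For** each block $j=1,2,\dots$ **do** Lines 3–5.
3. Let $\mathcal O_j$ be the set of rounds in blocks $1,\dots,j-2$ whose labels arrive before block $j$ begins.
4. Let $\Theta_j=(B_j,G_j)$ be the Euclidean projection of $-\eta\sum_{s\in\mathcal O_j}h_s$ onto $\mathcal C$. Form $R_j$ and $P_j$ by (2).
5. In each round $t$ of the block, commit to $A_t=P_j+\delta\sigma_jV$, observe $\hat x_t$, and store
$$\tilde s_t=P_j^\top\hat x_t,\qquad \tilde\beta_t=-\frac{\sigma_j+\sigma_{j-1}}{\delta}V^\top\hat x_t,\qquad \tilde x_t=\Pi\hat x_t+B_j\tilde\beta_t .$$
6. Whenever a label $y_t$ arrives, choose $g_t\in\partial L(\tilde s_t,y_t)$ by a fixed rule, and set $h_t=(\tilde x_tg_t^\top,\ \gamma I-g_t\tilde\beta_t^\top)$.
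---

In Line 4, we may restrict the columns of $B$ to the column space of the first component of the point being projected. Indeed, projecting $B$ onto that space preserves feasibility and does not increase the distance. Each round therefore takes $O(MK^2)$ operations and at most one semidefinite program whose size depends only on $K$.

### B. Performance Analysis

**Theorem 1.** *In the model of Sec. III, with $W$, $m$, and $\rho$ as above, `DWC` satisfies*
$$\mathrm{Reg}(T)\le28\Lambda\sqrt{(\xi+1)T+D}+7\Lambda\frac{K\rho}{\sqrt m}\,T .$$
*In particular, if $M\ge2K$, the choice $W=\mathbb R^M$ makes the last term $7\Lambda KT/\sqrt M$.*

*Proof.* If $\varepsilon>1$, the zero model has regret at most $2QT\le2\Lambda\varepsilon T$, which suffices. Assume $\varepsilon\le1$. Since $x_t$ is fixed in advance,
$$\mathbb E\|U^\top x_t\|^2=\mathbb E\|V^\top x_t\|^2\le K\rho^2/m\le\delta^2. \tag{3}$$

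For $\Theta=(B,G)$, define
$$s_t(\Theta)=B^\top x_t-G\beta_t,\qquad F_t(\Theta)=L(s_t(\Theta),y_t)+\gamma\operatorname{tr}G .$$
Let $A^*$ minimize $\sum_tf_t$ over $\mathcal H$, and let $c=\sqrt{1-\varepsilon^2}$. The pair $\Theta^*=(B^*,G^*)=(c\,\Pi A^*,\,c^2A^{*\top}A^*)$ belongs to $\mathcal C$ and depends on the randomness only through $U$ and $V$. The vector $s_t(\Theta^*)$ is within $\|(I-\Pi)x_t\|+2\varepsilon^2$ of the score vector in $f_t(A^*)$, and $\operatorname{tr}G^*\le\|A^*\|^2$. Hence, by (3),
$$\mathbb E F_t(\Theta^*)\le f_t(A^*)+4Q\varepsilon. \tag{4}$$

We next control the effect of an outdated response. The matrix square root in (2) is not Lipschitz, but the product that we need is well behaved.

**Lemma 1.** *If $P,P'$ are formed from $\Theta,\Theta'\in\mathcal C$ by (2), then $\|P^\top(P-P')\|\le4\|\Theta-\Theta'\|$.*

*Proof.* Put $E=R-R'$. Then $R^2-R'^2=RE+ER'$. Moreover $\langle RE,ER'\rangle=\operatorname{tr}(ERE\,R')\ge0$, since $ERE$ and $R'$ are positive semidefinite. Therefore
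$$\|RE\|\le\|R^2-R'^2\|\le\|G-G'\|+2\|B-B'\| .$$
The lemma follows from $P^\top(P-P')=B^\top(B-B')+RE$. ∎

We return to the theorem. Set $\Theta_0=\Theta_1$ and $\Delta_j=\|\Theta_j-\Theta_{j-1}\|$. Fix a round $t$ in block $j=j(t)$, and let $i\in\{j-1,j\}$ be the block containing $t-\xi_t$. By (1),
$$\hat x_t=x_t-P_i\beta_t-\delta\sigma_iV\beta_t .$$
The matrices $B_i$ and $B_j$ are orthogonal to $U$ and $V$, and $U^\top V=0$. Line 5 therefore gives
$$\tilde s_t=s_t(\Theta_j)+R_jU^\top x_t+P_j^\top(P_j-P_i)\beta_t, \tag{5}$$
$$\tilde\beta_t=(\sigma_j+\sigma_{j-1})\big(\sigma_i\beta_t-V^\top x_t/\delta\big),\qquad \tilde x_t=\Pi x_t-B_i\beta_t+B_j\tilde\beta_t. \tag{6}$$

Let $\mathbb E_j$ denote expectation conditional on $U,V,\sigma_0,\dots,\sigma_{j-2}$. By Line 3 and induction, these variables determine $\Theta_j$ and $\Theta_{j-1}$. By (5), they also determine $\tilde s_t$, and hence $g_t$. This is why the subgradient is taken at $\tilde s_t$ and not at the deployed score, and why $L$ need not be smooth.

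For either value of $i$, (6) gives $\mathbb E_j\tilde\beta_t=\beta_t$. Thus
$$\mathbb E_jh_t=\Big(\big(\Pi x_t+(B_j-B_i)\beta_t\big)g_t^\top,\ \gamma I-g_t\beta_t^\top\Big).$$
Since $\Pi(B_j-B^*)=B_j-B^*$ and $\|B_j-B^*\|\le2$, it follows that
$$g_t^\top\big(s_t(\Theta_j)-s_t(\Theta^*)\big)+\gamma\operatorname{tr}(G_j-G^*)\le\mathbb E_j\langle h_t,\Theta_j-\Theta^*\rangle+2Q\Delta_j. \tag{7}$$

The deployed score is $\tilde s_t+\delta\sigma_jV^\top\hat x_t$, and its second term has norm at most $\delta(1+\delta)\le2\varepsilon$. The cost of round $t$ is therefore at most
$$L(\tilde s_t,y_t)+\gamma\operatorname{tr}G_j+2Q\varepsilon+\gamma\varepsilon^2 .$$
By convexity, (5), and Lemma 1,
$$L(\tilde s_t,y_t)-L(s_t(\Theta^*),y_t)\le g_t^\top\big(s_t(\Theta_j)-s_t(\Theta^*)\big)+Q\|U^\top x_t\|+4Q\Delta_j .$$
Combining these two bounds with (3), (4), and (7), and summing over $t$, we obtain
$$\mathrm{Reg}(T)\le7\Lambda\varepsilon T+6Q\sum_t\mathbb E\Delta_{j(t)}+\mathbb E\sum_t\langle h_t,\Theta_{j(t)}-\Theta^*\rangle. \tag{8}$$

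It remains to bound the two sums. From (6) and (3),
$$\mathbb E\|\tilde\beta_t\|^2=2\|\beta_t\|^2+2\,\mathbb E\|V^\top x_t\|^2/\delta^2\le4 .$$
Also $\|h_t\|\le Q(2+2\|\tilde\beta_t\|)+\gamma\sqrt K$, so
$$\mathbb E\|h_t\|^2\le36\Lambda^2. \tag{9}$$
The sets $\mathcal O_j$ are nested and projection is non-expansive, so $\sum_j\Delta_j\le\eta\sum_t\|h_t\|$. The second term of (8) is thus at most $36\Lambda^2\eta\ell T$.

For the third term, let $\bar\Theta_t$ be the projection of $-\eta\sum_{s<t}h_s$ onto $\mathcal C$. The standard bound for gradient descent with lazy projections [26], which holds for every sequence $(h_t)$, is
$$\sum_t\langle h_t,\bar\Theta_t-\Theta^*\rangle\le\frac{\|\Theta^*\|^2}{2\eta}+\eta\sum_t\|h_t\|^2 .$$
We have $\|\Theta^*\|^2\le2$ and $\|\Theta_{j(t)}-\bar\Theta_t\|\le\eta\sum_{s<t,\ s\notin\mathcal O_{j(t)}}\|h_s\|$. Hence
$$\sum_t\langle h_t,\Theta_{j(t)}-\Theta^*\rangle\le\frac1\eta+\eta\sum_{t}\ \sum_{s\le t,\ s\notin\mathcal O_{j(t)}}\|h_s\|\,\|h_t\| .$$
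If $s\le t$ and $s\notin\mathcal O_{j(t)}$, then either $j(t)\le j(s)+1$, or block $j(t)$ begins no later than round $s+\tau_s$. In both cases $t-s<\tau_s+2\ell$. The double sum therefore has at most $D+2\ell T$ terms. By (9) and the Cauchy–Schwarz inequality, each has expectation at most $36\Lambda^2$.

Substituting into (8),
$$\mathrm{Reg}(T)\le7\Lambda\varepsilon T+\frac1\eta+108\Lambda^2\eta N\le7\Lambda\varepsilon T+21\Lambda\sqrt N .$$
Finally, $\varepsilon T\le K\rho T/\sqrt m+\sqrt N$. ∎

## V. Lower Bounds

Throughout this section, $K=2$, $L$ is the hinge loss, $\gamma=0$, and the classifier chooses its models from $\mathcal H$. All instances have $\xi_t=0$, so they are admissible for every $\xi$.

### A. The Binary Game

For $A=[a_1\ a_2]$, put $u=(a_1-a_2)/\sqrt2$. As $A$ ranges over $\mathcal H$, $u$ ranges over the unit ball. Write $x=z/\sqrt2$ and $\beta=\frac\theta2(-1,1)^\top$, so that every malicious generator prefers class 1. The sample is admissible if $\|z\|\le\sqrt2$ and $0\le\theta\le\sqrt2$. Encode classes 1 and 2 as $y=1$ and $y=-1$. Then, up to scaling, the classifier observes $z+\theta u$, and its cost is
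$$\big(1-y\,u^\top(z+\theta u)\big)_+ .$$

Randomization is essential in this game. Against a deterministic classifier, the sequence $(z_t,\theta_t,y_t)=(-u_t,1,1)$ can be fixed in advance, and it costs 1 in every round. A unit vector $v$ pays $(v^\top u_t)_+$, so the better of $v$ and $-v$ pays at most $T/2$ in total. The regret is thus at least $T/2$ for every $M$.

### B. Hidden Cost Weights

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $2\le T\le e^{M/40}$, and let every label have delay $\tau<T$. For every randomized classifier in the binary game, some admissible sequence gives*
$$\mathrm{Reg}(T)\ge c\Big(\sqrt{(\tau+1)T}+\frac{T}{\sqrt M\ln T}\Big).$$

When $\xi\le\tau$, Theorems 1 and 2 therefore determine the minimax regret in this range up to a factor $O(\ln T)$.

*Proof.* The first term follows from the usual argument [16]. Take $z_t=e_1$ and $\theta_t=0$, and give each block of $\tau+1$ rounds one independent uniform label. The classifier pays $T$ in expectation, while the best model pays $T-|\sum_ty_t|$. Khintchine's inequality gives regret at least $\frac12\sqrt{(\tau+1)T}$.

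This bound absorbs additive constants. It therefore suffices to prove, for $T$ larger than an absolute constant, that some sequence gives
$$\mathrm{Reg}(T)\ge\frac{T}{384\sqrt M\ln T}-6. \tag{10}$$

*1) The distributions:* Let $y=1$, $z=X/\sqrt M$, and $\theta=1+\zeta/\sqrt M$. Under the law $\mathbb P_0$, the pair $(X,\zeta)$ is standard Gaussian in $\mathbb R^M\times\mathbb R$. Set $\lambda^2=48\ln T$. For a unit vector $v$, let $S_v=v^\top X+\zeta$, and define $\mathbb P_v$ by
$$\frac{d\mathbb P_v}{d\mathbb P_0}=1+\tfrac12\big(\cos(\lambda S_v)-e^{-\lambda^2}\big)\in[0,\tfrac32].$$
This is a probability law, because $S_v\sim\mathcal N(0,2)$ under $\mathbb P_0$. We enforce admissibility in the last step.

The observation at $u$ is equivalent to $Y=X+\zeta u$. The cost $(1-\|u\|^2-u^\top Y/\sqrt M)_+$ is a function of $u$ and $Y$.

*2) Every model costs at least $1/\sqrt{\pi M}$ under $\mathbb P_0$:* Let $r=\|u\|^2$. The variable $u^\top Y$ is a centered Gaussian with variance $r+r^2\ge2r^2$. Restricting the expectation to the event $u^\top Y\le0$, we find that the expected cost is at least
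$$\frac{1-r}2+\frac r{\sqrt{\pi M}}\ge\frac1{\sqrt{\pi M}} .$$

*3) The model $v$ is better under $\mathbb P_v$:* Its cost is $(-S_v)_+/\sqrt M$. Let $\psi$ be the density of $\mathcal N(0,2)$, and let $q(a)=a\psi(a)$. Then
$$\mathbb E_v(-S_v)_+\le\frac1{\sqrt\pi}+\frac12\int_0^\infty q(a)\cos(\lambda a)\,da .$$
Integrating by parts twice, the integral equals
$$-\lambda^{-2}\Big(q'(0)+\int_0^\infty q''(a)\cos(\lambda a)\,da\Big).$$
Here $q'(0)=1/(2\sqrt\pi)>1/4$, and the last integral tends to zero by the Riemann–Lebesgue lemma. For large $T$, the expected cost of $v$ is thus at most
$$\frac1{\sqrt{\pi M}}-\frac1{8\lambda^2\sqrt M}. \tag{11}$$

*4) Distant models do not reveal $v$:* The linear map $(X,\zeta)\mapsto Y$ has its kernel spanned by $(-u,1)$. Under $\mathbb P_0$, conditional on $Y$, the variable $S_v$ is therefore Gaussian with variance
$$\frac{(1-u^\top v)^2}{1+\|u\|^2}.$$
If $u^\top v\le1/2$, this variance is at least $1/8$, and so $|\mathbb E_0[\cos(\lambda S_v)\mid Y]|\le e^{-\lambda^2/16}=T^{-3}$. The laws of $Y$ under $\mathbb P_0$ and $\mathbb P_v$ are then within $T^{-3}$ in total variation.

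*5) Coupling:* Draw $v$ uniformly from $\{\pm1/\sqrt M\}^M$. Run the classifier twice with the same internal randomness, once on i.i.d. samples from $\mathbb P_0$ and once on i.i.d. samples from $\mathbb P_v$. Couple the observations maximally for as long as the histories agree. The first run is independent of $v$. By Hoeffding's inequality, the probability that it ever has $u_t^\top v>1/2$ is at most $Te^{-M/8}\le T^{-2}$. By Step 4, the two runs differ with probability at most $2T^{-2}$.

A sample is admissible if $\|X\|^2\le2M$ and $|\zeta|\le0.4\sqrt M$. Under $\mathbb P_v$, Gaussian tail bounds show that this fails with probability at most $\frac32\cdot3e^{-0.08M}\le5T^{-3}$. In the second run, replace each inadmissible sample by $(z,\theta)=(0,1)$. The model $v$ pays zero on this sample, so (11) remains valid. The runs now differ with probability at most $7T^{-2}$.

The total cost of the first run has mean at least $T/\sqrt{\pi M}$ and $L^2$ norm at most $2T$. By the Cauchy–Schwarz inequality, the second run costs at least $T/\sqrt{\pi M}-2\sqrt7$ in expectation. Subtracting $T$ times (11) proves (10) on average over $v$ and the samples, and hence for some fixed sequence. ∎

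### C. Known Cost Weights

Now suppose that all generators share a known $\beta$, so that $x_t$ can be recovered after each round, as in `ROLC-C` [1]. An obstacle of nearly the same size remains for efficient classifiers.

We use the following result of Feige [27]. Consider 3-CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some $\epsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\epsilon_0$ fraction of the clauses.

**Theorem 3.** *There is an absolute constant $c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized classifier for the binary game running in time $\mathrm{poly}(M,T)$ guarantees*
$$\mathrm{Reg}(T)\le M^kT^{1-\omega}+\frac{cT}{\sqrt M\log_2^2M}$$
*for constants $k,\omega>0$. This holds even without delay and with a single known $\beta$.*

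*Proof.* Given such a formula, add unused variables until their number $M=2^n$ is a power of two. This at most doubles it, so each variable occurs in a random clause with probability at most $6/M$.

Set $\mu=1/(2\sqrt M)$. Every sample has $y=1$, $\theta=1+\mu$, and $z=-w/2$. The vector $w$ is drawn from one of the following three tests, each used with probability $1/3$.

- *Coordinate test:* $w=\pm e_i$, with a uniform sign and index.
- *Clause test:* Choose a uniform clause. Put $w_i=-1$ for its positive literals, $w_i=1$ for its negative literals, and $w_i=0$ elsewhere. For an assignment $v\in\{\pm1\}^M$, we have $w^\top v=3$ if the clause is violated and $w^\top v\le1$ otherwise.
- *Interval test:* Choose $j$ uniformly from $\{0,\dots,n\}$, and then a uniform dyadic interval $S\subseteq\{1,\dots,M\}$ of length $2^j$. Give $w$ independent entries $\pm1/\sqrt{2n|S|}$ on $S$, and zeros elsewhere.

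All these samples are admissible. Write $v=\sqrt M\,u$ and $a=1-\|u\|^2\ge0$. The cost of $u$ is
$$\big((1+\mu)a+\mu(w^\top v-1)\big)_+\ \ge\ \mu\,(w^\top v-1)_+ , \tag{12}$$
with equality when $a=0$.

*1) Satisfiable formulas:* Let $v$ be a satisfying assignment. The first two tests cost nothing. In the third, Hoeffding's inequality gives $\mathbb P(w^\top v>r)\le e^{-nr^2}$. Integrating over $r\ge1$, the expected cost is at most $\mu e^{-n}\le\mu/M$.

*2) Formulas far from satisfiable:* Suppose that $u$ has expected cost $\mu\alpha/3$ with $\alpha\le1$. Each test then has expected cost at most $\mu\alpha$. For the coordinate test, Jensen's inequality applied to the left side of (12) gives $a\le2\mu$. The right side gives
$$\frac1M\sum_i(|v_i|-1)_+\le2\alpha. \tag{13}$$

This still allows a few large coordinates to carry much of $\|v\|^2$. The interval test excludes that possibility. Call a dyadic interval *heavy* if the mean of $v_i^2$ on it exceeds $16n$. The full interval is not heavy. Hence the maximal heavy intervals are disjoint, have means at most $32n$, and cover every $i$ with $v_i^2>16n$.

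Given a heavy interval, Khintchine's inequality yields $\mathbb E|w^\top v|\ge\frac1{\sqrt2}\sqrt{16n/(2n)}=2$. By symmetry and Jensen's inequality, $\mathbb E(w^\top v-1)_+\ge1/2$. The test selects $S$ with probability $|S|/((n+1)M)$, so the maximal heavy intervals have total length at most $2(n+1)\alpha M$. Using (13) for the remaining coordinates,
$$\frac1M\sum_i(v_i^2-1)_+\le64n(n+1)\alpha+2(4\sqrt n+1)\alpha\le140n^2\alpha .$$
The mean of $1-v_i^2$ is $a$. Therefore, with $\bar v\in\{\pm1\}^M$ the vector of signs of $v$,
$$\frac1M\sum_i|v_i-\bar v_i|\le\frac1M\sum_i|v_i^2-1|\le2\mu+280n^2\alpha .$$
The assignment $\bar v$ violates at least an $\epsilon_0$ fraction of the clauses, so the clause test gives
$$\alpha\ge2\epsilon_0-6(2\mu+280n^2\alpha).$$
For large $M$, it follows that $\alpha\ge\epsilon_0/(1681n^2)$. Thus every model has expected cost at least $\Gamma=c_1/(n^2\sqrt M)$, for an absolute constant $c_1>0$.

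*3) The reduction:* Take $c=c_1/20$. Run the assumed classifier on $T$ i.i.d. samples, where $T$ is a sufficiently large polynomial in $M$. Polynomially many bits of precision suffice. If the formula is satisfiable, the expected average cost is at most $\Gamma/10$ for large $M$. By Markov's inequality, the average cost is then below $\Gamma/2$ with probability at least $4/5$. In the other case, the costs lie in $[0,2]$ and have conditional means at least $\Gamma$. By Azuma's inequality, their average exceeds $\Gamma/2$ with probability at least $4/5$. This decides the gap problem in BPP. ∎

## VI. Extension to Non-Linear Classifiers

Let $\mathcal F$ be a finite set of at least two score maps $\phi:\mathbb R^M\to\mathbb R^K$, such as neural networks with quantized weights. A generator responding to $\phi$ presents a minimizer $\hat x$ of $\beta^\top\phi(z)+\frac12\|z-x\|^2$. For linear $\phi$, this agrees with (1).

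In this section $\gamma=0$, and the loss takes values in $[0,1]$ but need not be convex. Let $c_\phi(x,\beta,y)=L(\phi(\hat x),y)$. We assume that this cost is well defined and that, for every $\phi\in\mathcal F$ and all arguments in the unit balls,
$$|c_\phi(x,\beta,y)-c_\phi(x',\beta',y)|\le\Lambda'\big(\|x-x'\|+\|\beta-\beta'\|\big). \tag{14}$$
For example, suppose that $L$ is Lipschitz, that $\phi$ is $C_1$-Lipschitz, and that $\beta^\top\phi$ has a $C_2$-Lipschitz gradient for all $\|\beta\|\le1$, with $C_2<1$. The optimality condition $\hat x=x-\nabla(\beta^\top\phi)(\hat x)$ then gives $\|\hat x-\hat x'\|\le(\|x-x'\|+C_1\|\beta-\beta'\|)/(1-C_2)$, and (14) follows.

**Theorem 4.** *Assume (14), $M\ge K$, and $\tau_t\le\tau$ for a known $\tau$. There is a classifier that deploys members of $\mathcal F$ and one random model in $\mathcal H$, and whose expected Stackelberg regret against $\mathcal F$ is*
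$$O\Big(\big((\xi+1)\ln|\mathcal F|\big)^{1/3}T^{2/3}+\sqrt{\tau T\ln|\mathcal F|}+\Lambda'KT/\sqrt M\Big).$$

*Proof.* Let $\ell=\xi+1$. We may assume $\ell\ln|\mathcal F|\le T$, since otherwise the bound is trivial. Use $J=\lfloor T/n\rfloor$ blocks of length $n=\lceil(\ell^2T/\ln|\mathcal F|)^{1/3}\rceil$. The leftover rounds cost at most $n$.

Draw a uniformly random $V\in\mathbb R^{M\times K}$ with orthonormal columns, and an independent uniform round $t_j$ in each block $j$. Deploy the probe $V/\sqrt K$ in rounds $\max(1,t_j-\xi),\dots,t_j$. The generator of round $t=t_j$ necessarily responds to the probe, so
$$(I-VV^\top)\hat x_t=x_t-VV^\top x_t,\qquad -\sqrt K\,V^\top\hat x_t=\beta_t-\sqrt K\,V^\top x_t .$$
Project these two estimates of $x_t$ and $\beta_t$ onto the unit balls. When $y_t$ arrives, evaluate every $c_\phi$ at the result. By (14), the largest error over $\mathcal F$ is at most $\Lambda'(1+\sqrt K)\|V^\top x_t\|$, whose expectation is at most $2\Lambda'K/\sqrt M$.

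These estimated cost vectors arrive with a delay of at most $d=\lceil\tau/n\rceil$ blocks. Run $d+1$ copies of exponential weights on them in rotation [16], [26]. This selects $\phi_j\in\mathcal F$ for block $j$, with expected regret $O(\sqrt{(d+1)J\ln|\mathcal F|})$ on the estimates. Deploy $\phi_j$ in the rounds of block $j$ not used by a probe.

The round $t_j$ is independent of $\phi_j$. Hence $n\,c_\phi(x_{t_j},\beta_{t_j},y_{t_j})$ is unbiased for the sum of $c_\phi$ over block $j$, both for $\phi=\phi_j$ and for the fixed comparator. In each round of block $j$, the deployed and observed models both equal $\phi_j$, unless the round is among the first $\xi$ of the block or within $\xi$ of some $t_i$. There are at most $3\ell J$ such exceptions in total. The regret is therefore at most
$$n+3\ell J+O\big(\sqrt{(n+\tau)T\ln|\mathcal F|}\big)+4\Lambda'KT/\sqrt M .$$
Substituting $n$ completes the proof. ∎

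## VII. Application to Network Flow Classification

With the 100 features and four classes used in [1], the worst-case linear term of Theorem 1 is too large to be informative. Feature design can remove it.

**Corollary 1.** *In the model of Sec. III, suppose that $2K$ known features are zero on every unmanipulated sample. Then `DWC` achieves $\mathrm{Reg}(T)\le28\Lambda\sqrt{(\xi+1)T+D}$.*

*Proof.* Let $W$ be spanned by these coordinates, and take $\rho=0$. ∎

For four service classes, eight such features suffice. They might describe protocol fields that unmanipulated flows leave unused. Although they carry no information about unmanipulated traffic, they remove the obstacles of both Theorems 2 and 3. They must obey the same cost model as the other features, and whether real fields do so is an empirical question that we do not address.

The experiments of [1] also found that online classifiers approach an offline classifier evaluated on *unmanipulated* flows. A bound on Stackelberg regret yields a guarantee of this kind.

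**Corollary 2.** *Let $\gamma=0$, and suppose that $L$ is unchanged when a constant is added to all scores, as is true of the hinge and cross-entropy losses. Suppose that every $\beta_t$ is a multiple of one unknown vector $b$ with $\mathbf 1^\top b\ne0$, and put $\kappa=\sqrt K\|b\|/|\mathbf 1^\top b|$. Then, for `DWC`,*
$$\mathbb E\sum_tL(A_t^\top\hat x_t,y_t)-\min_{\|A\|\le1/\kappa}\sum_tL(A^\top x_t,y_t)$$
*is at most the bound of Theorem 1.*

*Proof.* The matrix $Z=b\mathbf 1^\top/(\mathbf 1^\top b)$ is idempotent with operator norm $\kappa$. For an idempotent $Z\ne0,I$, the matrices $Z$ and $I-Z$ have the same operator norm. If $\|A\|\le1/\kappa$, then $A'=A(I-Z)$ therefore lies in $\mathcal H$. Since $A'b=0$, no generator manipulates against $A'$. Moreover, $A'^\top x_t$ and $A^\top x_t$ differ by a multiple of $\mathbf 1$. Hence $f_t(A')=L(A^\top x_t,y_t)$, and Theorem 1 applies. ∎

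For the preference $b=(1,2,4,8)$ used in [1], we have $\kappa<1.23$.

## VIII. Conclusion

Under quadratic manipulation costs of a common known shape, an efficient online classifier can bring its average Stackelberg regret down to $O(K/\sqrt M)$. It needs neither a convex cost nor knowledge of individual generators, and it tolerates outdated responses and delayed labels. For the binary hinge loss and bounded linear models, this level is optimal up to logarithms over exponentially long horizons. The same holds for polynomial-time classifiers with full information, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Several questions remain open. We have not closed the logarithmic gaps, or determined the optimal dependence on $K$ or on $\xi$ when it exceeds the label delay. Our lower bounds do not cover smooth losses. Finally, our generators optimize only their current outcome, and a long-lived attacker willing to pay to corrupt the watermark would require a different analysis.
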